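# Inadmissibility of the Multivariate Quadratic Discriminant Rule and of its Moore-Penrose Version for Singular Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article concerns the exact error probabilities of quadratic discriminant rules for two $p$-variate normal populations with unknown means and covariance matrices. When $p\ge2$ and both training samples are larger than $p$, the usual plug-in rule is shown to be inadmissible for every cutoff. Another rule has both error probabilities strictly smaller whenever the covariance matrices differ, and the same error probabilities when they agree. The same conclusion is reached for singular Wishart matrices. When both sample sizes lie between 5 and $p$, it holds for all eight rules compared by Kubokawa and Srivastava (2005), which use Moore-Penrose, Stein type, Efron-Morris type and ridge type empirical Bayes estimators. For $p\ge2$ and sample sizes at least 5, the admissible plug-in rules with fixed positive ridge parameters are determined exactly. The singular case rests on an inequality which detects any difference between two covariance matrices from one observation of each.

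*Key words and phrases:* Admissibility, discriminant analysis, dominance property, misclassification probability, Moore-Penrose inverse, precision matrix, ridge estimator, singular Wishart.

## 1 Introduction

Estimators of a precision matrix are often constructed in order to be inserted in a discriminant rule, but their decision theory is developed under matrix losses. Kubokawa and Srivastava (2005) obtained estimators dominating multiples of the Moore-Penrose inverse of a singular Wishart matrix, and asked what such dominance implies for classification. Their simulations suggested that the ridge form of an estimator matters more than its dominance property. Here we study the rules themselves, with the finite sample error probabilities as the risks.

Let $\pi_k$ be $\mathcal N_p(\mu_k,\Sigma_k)$, $k=1,2$, with $\mu_k$ and $\Sigma_k>0$ unknown. A training sample of size $N_k$ from $\pi_k$ gives the mean $\bar x_k$ and the matrix of sums of squares $W_k\sim\mathcal W_p(\Sigma_k,n_k)$, where $n_k=N_k-1$. A rule is a function $\omega$ of both samples and a new observation $x$, giving the probability of assigning $x$ to $\pi_1$. Its error probabilities are $1-E_1\omega$ and $E_2\omega$, where $E_k$ is the expectation over all the data when $x$ comes from $\pi_k$.

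A rule is inadmissible if another has both errors no larger at all parameter values, and one error smaller at some value. We call a rule *strictly improvable* if a nonrandomized rule has both errors strictly smaller whenever $\Sigma_1\ne\Sigma_2$, and the same errors when $\Sigma_1=\Sigma_2$. Such an improvement serves for all prior probabilities and misclassification costs at once.

Given estimators $\delta_k=\delta_k(W_k)$ of $\Sigma_k^{-1}$, consider the rule which assigns $x$ to $\pi_1$ when

$$g=\psi_2-\psi_1-c>0,\qquad \psi_k=(x-\bar x_k)^t\delta_k(x-\bar x_k)-\beta\log|\delta_k|, \tag{1.1}$$

for constants $\beta\ge0$ and $c$. The usual quadratic rule has $\beta=1$ and $\delta_k$ a multiple of $W_k^{-1}$. The rule (4.1) of Kubokawa and Srivastava has $\beta=c=0$, and then $\delta_k$ may be singular.

Earlier finite sample results on admissibility are mainly positive. Ellison (1962) and Das Gupta (1965) proved optimum properties of maximum likelihood rules with a common covariance matrix. Kiefer and Schwartz (1965) introduced priors which yield admissible rules when covariance matrices are unknown, and Nishida (1993) developed this method. Anderson and Bahadur (1962) found the admissible linear rules for known parameters. Plug-in normal densities can be improved under Kullback-Leibler loss (Aitchison, 1975; Murray, 1977), but this gives no comparison of error probabilities. Regularized rules have been assessed by simulation and cross-validation, as in Friedman (1989), or asymptotically, as in Dobriban and Wager (2018) for the linear rule. We know of no earlier proof that the usual quadratic rule, or one of its singular versions, is inadmissible.

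Section 2 states the dominance results, and Section 3 describes the construction behind them. Section 4 applies them to the rules of Kubokawa and Srivastava. The proofs are in the Appendix, which begins with the inequality needed in the singular case.

## 2 Dominance results for quadratic discriminant rules

### 2.1 The usual rule and fixed ridge parameters

Let

$$\delta_k=a_k(W_k+\lambda_kI_p)^{-1},\qquad \alpha_k=a_k(N_k+1)/N_k,$$

with constants $a_k>0$ and $\lambda_k\ge0$.

**Proposition 2.1** *Let $p\ge2$. Assume either that $N_1,N_2>p$, or that $\lambda_1,\lambda_2>0$ and $N_1,N_2\ge5$.*

(a) *If $\beta>0$ or $c\ne\alpha_1-\alpha_2$, the rule (1.1) is strictly improvable.*

(b) *If $\beta=0$ and $c=\alpha_1-\alpha_2$, the rule is admissible, provided that for each $k$ either $\lambda_k>0$ or $N_k\ge p+2$.*

In particular, **for $p\ge2$ and $N_1,N_2>p$, the usual quadratic rule is inadmissible for every cutoff.** Part (b) is an application of the priors of Kiefer and Schwartz (1965), and shows that the exception in (a) is real.

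### 2.2 Equivariant estimators

Next let $\delta(W)$ be positive definite, with $\delta(\sigma OWO^t)=\sigma^{-1}O\delta(W)O^t$ for $\sigma>0$ and orthogonal $O$. Consider matrices $W$ of rank $m$ with positive eigenvalues $\ell_1>\dots>\ell_m$. We call $\delta$ *regular at rank $m$* if it is continuous at these matrices, as a function on nonnegative definite matrices, and its eigenvalues there are $C^1$ functions of $\ell=(\ell_1,\dots,\ell_m)$.

Let $\phi_i(\ell)$ be the eigenvalue of $\delta$ belonging to $\ell_i$. For $i<j\le m$, put

$$A_{ij}=\frac{\ell_i\phi_i-\ell_j\phi_j}{\ell_i-\ell_j},\qquad C_{ij}=\frac{\phi_j-\phi_i}{\ell_i-\ell_j}.$$

**Proposition 2.2** *Let $2\le m\le p$, with either $m=p\le\min(n_1,n_2)$ or $m\le\min(n_1,n_2)-2$. Let $\delta_1,\delta_2$ be equivariant as above and regular at rank $m$. Assume that one of them satisfies*

$$\det\frac{\partial(A_{ij},C_{ij})}{\partial(\ell_i,\ell_j)}\ne0\quad\text{for some } i<j\text{ and some }\ell. \tag{2.1}$$

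*Then (1.1) is strictly improvable for all $\beta\ge0$ and $c$.*

For $m=2$, the functions $A=A_{12}$ and $C=C_{12}$ are homogeneous of degrees $-1$ and $-2$. Hence (2.1) holds if $A$ never vanishes and $C/A^2$ is not constant. For $\delta=(W+\hat\lambda I_p)^{-1}$ with $\hat\lambda>0$,

$$C/A^2=(1+\ell_1/\hat\lambda)(1+\ell_2/\hat\lambda). \tag{2.2}$$

This is not constant when $\hat\lambda$ is proportional to $\operatorname{tr}W$. Rules with this ridge parameter are therefore strictly improvable for every $p\ge2$ when $N_1,N_2\ge5$. They include Friedman's (1989) rules with no pooling and a fixed shrinkage weight in $(0,1)$.

### 2.3 Estimators based on a singular Wishart matrix

The Moore-Penrose inverse is discontinuous wherever the rank drops, so it needs a different argument. For $p>n$, write $W=H_1LH_1^t$ with $H_1^tH_1=I_n$ and $L=\operatorname{diag}(\ell_1,\dots,\ell_n)$ in decreasing order. Consider three types of estimator.

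- (S) $H_1DL^{-1}H_1^t+(b/\operatorname{tr}W)I_p$, where $D=\operatorname{diag}(d_1,\dots,d_n)>0$ and $b\ge0$ are constant.
- (H) $(W+\hat\lambda I_p)^{-1}$, where $\hat\lambda=b/\operatorname{tr}W^+$ and $b>0$.
- (M) $(W+\hat\lambda I_p)^{-1}$, where $\sum_{i=1}^n\hat\lambda/(\hat\lambda+\ell_i)=b$ and $0<b<n-1$.

Type (S) includes the Moore-Penrose inverse $W^+$.

**Proposition 2.3** *Assume that $4\le N_k\le p$ for $k=1,2$. If each $\delta_k$ is a positive multiple of an estimator of type (S), (H) or (M), then the rule (1.1) with $\beta=c=0$ is strictly improvable.*

## 3 Construction of the dominating rules

The construction has two stages. We first exchange decisions around a closed chain of data sets, which preserves both errors and leaves the rule randomized on an open set. On that set we then add a function which lowers both errors. The first stage borrows the idea of a switching component from the study of sets with given marginals (Ryser, 1957; Fishburn, Lagarias, Reeds and Shepp, 1990).

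### 3.1 Improvement from an alternating cycle

Write $W_k=Y_kY_k^t$, where the $n_k$ columns of $Y_k$ are orthonormal contrasts of the $k$th sample. Put

$$w_k=\sqrt{\frac{N_k}{N_k+1}}\,(x-\bar x_k),\qquad \rho=\sqrt{\frac{N_1N_2}{(N_1+1)(N_2+1)}},\qquad \tau=\sqrt{1-\rho^2}.$$

Then $X=(Y_1,Y_2,w_1,(w_2-\rho w_1)/\tau)$ is a complete set of orthonormal contrasts of the data. Its density under $E_k$ has the form

$$f_k(X)=\exp\{-\tfrac12\operatorname{tr}\Sigma_1^{-1}W_1-\tfrac12\operatorname{tr}\Sigma_2^{-1}W_2\}\,q_k(w_1,w_2), \tag{3.1}$$

where $q_k$ is proportional to a normal density.

Let $G_1$ be the group of orthogonal matrices, acting on $X$ from the right, which mix the columns $(Y_1,w_1)$ among themselves, mix those of $Y_2$ among themselves, and fix $w_2-\rho w_1$. The last vector is proportional to the difference of the group means when $x$ is put with the first sample. Hence $f_1$ is $G_1$-invariant. Define $G_2$ by interchanging the indices, so that $f_2$ is $G_2$-invariant. Both groups contain $G_0=O(n_1)\times O(n_2)$.

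A *state* is a quadruple $s=(B_1,B_2,w_1,w_2)$ of two nonnegative definite $2\times2$ matrices and two vectors in $\mathbb R^2$. Put

$$T_1(s)=(B_1+w_1w_1^t,\ B_2,\ w_2-\rho w_1),\qquad T_2(s)=(B_1,\ B_2+w_2w_2^t,\ w_1-\rho w_2).$$

An *alternating cycle* for a function $g$ of the state is a sequence $s_0,\dots,s_{2J}=s_0$ with

$$T_1(s_{2j})=T_1(s_{2j+1}),\qquad T_2(s_{2j+1})=T_2(s_{2j+2}),\qquad (-1)^jg(s_j)>0.$$

To embed a cycle in the sample space, identify $\mathbb R^2$ with a plane in $\mathbb R^p$. Represent $B_k$ as the sum of squares of two *active* columns of $Y_k$ lying in this plane. If all the matrices in the cycle have rank one, use one active column. The remaining *passive* columns are orthogonal to the plane and are the same for all states.

Matrices of equal size with the same sum of squares differ by an orthogonal factor. We thus obtain $X_0,\dots,X_{2J}=X_0$ with $X_{j+1}=X_j\Gamma_j$. Here $\Gamma_j$ fixes the passive columns, and belongs to $G_1$ for even $j$ and to $G_2$ for odd $j$. Distances between matrices will be Frobenius distances.

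**Proposition 3.1** *Let $g$ be a measurable function of $(W_1,W_2,w_1,w_2)$, let $n_1,n_2\ge2$, and let the $X_j$ be as above. The rule $g>0$ is strictly improvable under each of the following conditions.*

(a) *For every $j$, $(-1)^jg>0$ near $X_j$, and $W_1,W_2$ are nonsingular at $X_0$.*

(b) *For every $j$, $(-1)^jg>0$ near $X_j$, and each $Y_k$ has two passive columns equal to zero.*

(c) *There are passive columns $y$ of $Y_1$ and $z$ of $Y_2$ with two properties. First, the other columns of $Y_1,Y_2$ in $X_0$ span a subspace whose orthogonal complement $F_0$ is nonzero. Second, for some $\varepsilon>0$ and every $j$, we have $(-1)^jg>0$ on the set $V_j$ of matrices $X$ such that*

- *apart from $y$ and $z$, the matrix $X$ is within $\varepsilon$ of $X_j$;*
- *$|y|,|z|>1/\varepsilon$, and $y/|y|$, $z/|z|$ are within $\varepsilon$ of $F_0$.*

### 3.2 Existence of alternating cycles

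For a $2\times2$ matrix, write $\operatorname{adj}B=(\operatorname{tr}B)I_2-B$.

**Proposition 3.2** *Each of the following functions has an alternating cycle.*

(a) *On positive definite states, with $\alpha_1,\alpha_2>0$ and $\beta\ge0$,*

$$g=\alpha_2w_2^tB_2^{-1}w_2-\alpha_1w_1^tB_1^{-1}w_1+\beta\log(|B_2|/|B_1|)-c,$$

*provided that $\beta>0$ or $c\ne\alpha_1-\alpha_2$.*

(b) *For $\beta'\ge0$ and all sufficiently large $\sigma$,*

$$g=\psi_2(w_2,B_2)-\psi_1(w_1/\sigma,B_1/\sigma^2)-\beta'\log\sigma-c,$$

*where $\psi_k(w,B)=w^t(A_kI_2+C_k\operatorname{adj}B)w+b_k$. Here $A_k,C_k,b_k$ are $C^1$ functions of $(\operatorname{tr}B,|B|)$ on a nonempty open set corresponding to distinct positive eigenvalues, the quadratic forms are positive definite, and $(A_2,C_2)$ has a nonsingular Jacobian at some point.*

(c) *On states with $B_1,B_2$ of rank one, if $\rho\ge3/4$,*

$$g=w_2^tB_2^+w_2-w_1^tB_1^+w_1.$$

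## 4 Application to classification in high dimension

Kubokawa and Srivastava (2005) compared eight rules of the form (1.1) with $\beta=c=0$. Their SRn, SRp, IS and EM are of type (S). Their RH and RM are of types (H) and (M). Their RAp and RAn have ridge parameters proportional to $\operatorname{tr}W$. By Propositions 2.2 and 2.3, **all eight rules are strictly improvable whenever $5\le N_1,N_2\le p$.** This covers every design in their tables.

On the other hand, for any fixed $\lambda_1,\lambda_2>0$, Proposition 2.1 shows in these designs that the rule

$$\frac{N_1}{N_1+1}(x-\bar x_1)^t(W_1+\lambda_1I_p)^{-1}(x-\bar x_1)<\frac{N_2}{N_2+1}(x-\bar x_2)^t(W_2+\lambda_2I_p)^{-1}(x-\bar x_2)$$

is admissible. Admissibility is lost if the ratio of the two weights is changed, if the log-determinant term of (1.1) is added, or if the ridge parameters are estimated as in RH, RM, RAp or RAn. It is lost even for the estimates of the ridge parameter which are known to give dominating precision estimators.

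These results have limits. We give no lower bound on the size of the improvement, which may be very small, and admissibility alone does not make a rule accurate. The eight rules are not ranked against each other. The case $p=1$ is not treated, and neither is a complete description of the admissible rules of the form (1.1).

## A Appendix

### A.1 An inequality for two normal vectors

For $y,z\in\mathbb R^q$, define

$$\mathcal L=z^t\nabla_y-y^t\nabla_z,\qquad Q=2y^tz-\tfrac12(|y|^2+|z|^2).$$

The operator $\mathcal L$ generates the rotations of the pair $(y,z)$. Fix $R>0$. Let $\varrho$ be the smooth function which vanishes on $(-\infty,R]$ and has $\varrho''(u)=e^{-1/(u-R)}$ for $u>R$. Since

$$Q\le\tfrac32\min(|y|^2,|z|^2), \tag{A.1}$$

the function $\varrho(Q)$ vanishes unless both vectors are long. This will keep the construction away from the points where the rank drops.

**Lemma A.1** *Let $y\sim\mathcal N_q(0,\Sigma_1)$ and $z\sim\mathcal N_q(0,\Sigma_2)$ be independent, with $\Sigma_1,\Sigma_2>0$. Then $E[\mathcal L^2\varrho(Q)]\ge0$, with equality if and only if $\Sigma_1=\Sigma_2$.*

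**Proof.** Differentiation gives

$$\mathcal L^2\varrho(Q)=4(|y|^2-|z|^2)^2\varrho''(Q)-8(y^tz)\varrho'(Q).$$

Choose an orthogonal transform $\xi$ of $(\Sigma_1^{-1/2}y,\Sigma_2^{-1/2}z)$ such that $Q=\frac12\xi^t\Lambda\xi$, where $\Lambda$ is diagonal with entries $\lambda_1\ge\dots\ge\lambda_{2q}$. These entries are nonzero and $\lambda_1>0$. The map $z\mapsto-z$ acts on the standard normal vector $\xi$ by a symmetric orthogonal matrix $O$. It takes $Q$ to $Q'=\frac12\xi^tO\Lambda O\xi$.

We have $Q-Q'=4y^tz$ and $Q+Q'=-|y|^2-|z|^2$. Also, $|y|^2-|z|^2$ is the inner product of $(y,z)$ and $(y,-z)$. Therefore

$$8y^tz=\xi^t(\Lambda-O\Lambda O)\xi,\qquad 2(|y|^2-|z|^2)=-\xi^t(\Lambda O+O\Lambda)\xi.$$

Put

$$p_{ij}=O_{ij}^2,\qquad h_i=E[\varrho'(Q)\xi_i^2],\qquad k_{ij}=E[\varrho''(Q)\xi_i^2\xi_j^2]>0.$$

The matrix $(p_{ij})$ is symmetric with row sums one. For $i\ne j$, the function $(\xi_j\partial_i-\xi_i\partial_j)\{\xi_i\xi_j\varrho'(Q)\}$ has mean zero, which gives

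$$h_i-h_j=(\lambda_i-\lambda_j)k_{ij}. \tag{A.2}$$

Thus $h_1\ge\dots\ge h_{2q}$. Terms odd in some $\xi_i$ have mean zero. Writing $I_0=E[\varrho''(Q)(2\sum_i\lambda_iO_{ii}\xi_i^2)^2]$ and using (A.2), we obtain

$$E[\mathcal L^2\varrho(Q)]=I_0+\sum_{i<j}p_{ij}k_{ij}\{4(\lambda_i+\lambda_j)^2-(\lambda_i-\lambda_j)^2\}.$$

The expression in braces equals $(3\lambda_i+\lambda_j)^2-2(3\lambda_i+\lambda_j)(\lambda_i-\lambda_j)$. Hence

$$E[\mathcal L^2\varrho(Q)]=I_0+\sum_{i<j}p_{ij}k_{ij}(3\lambda_i+\lambda_j)^2-2\sum_i\sum_jp_{ij}(3\lambda_i+\lambda_j)(h_i-h_j)_+. \tag{A.3}$$

Now $3Q+Q'=-2|y-z|^2\le0$. The diagonal entries of $3\Lambda+O\Lambda O$ are therefore nonpositive, that is, $\sum_jp_{ij}(3\lambda_i+\lambda_j)\le0$. For fixed $i$, the factor $3\lambda_i+\lambda_j$ is nonincreasing in $j$, while $(h_i-h_j)_+$ is nonnegative and nondecreasing. By Chebyshev's sum inequality with weights $p_{ij}$, each inner sum in the last term of (A.3) is nonpositive. This proves the inequality.

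Equality forces $O_{ii}=0$ for all $i$, and $\lambda_j=-3\lambda_i$ whenever $i<j$ and $O_{ij}\ne0$. Then $O$ maps each eigenspace of $\Lambda$ into a single eigenspace, so $O\Lambda O$ commutes with $\Lambda$. In the standardized coordinates, the matrices of $|y|^2+|z|^2$ and $y^tz$ thus commute. This says that $\Sigma_1^{3/2}\Sigma_2^{1/2}=\Sigma_1^{1/2}\Sigma_2^{3/2}$, so $\Sigma_1=\Sigma_2$. Conversely, when $\Sigma_1=\Sigma_2$ the law of the pair is rotation invariant and the expectation is zero. ∎

### A.2 A criterion for alternating cycles

Let $g$ be $C^1$ on an open set of positive definite states. The matrix

$$T=B_1+B_2+\tau^{-2}\{w_1w_1^t+w_2w_2^t-\rho(w_1w_2^t+w_2w_1^t)\}$$

is a function of $T_1$, and also of $T_2$. On a level set of $T$, use the coordinates

$$\xi=(B_2,\ w_2-\rho w_1)\in\mathbb R^5,\qquad u=w_2\in\mathbb R^2.$$

Fixing $\xi$ is then the same as fixing $T_1$. A zero of $g$ is called *simple* if $\partial g/\partial u\ne0$ in these coordinates.

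For $\eta\in\mathbb R^2$, the move

$$M_\eta s=(B_1,\ B_2-u\eta^t-\eta u^t-\eta\eta^t,\ w_1+\rho\eta,\ u+\eta)$$

preserves $T_2$. To first order it changes $\xi$ by $v(u,\eta)=(-u\eta^t-\eta u^t,\ \tau^2\eta)$. Let $\gamma(s)$ be the gradient of $\eta\mapsto g(M_\eta s)$ at zero.

Call a finite family of pairs $(u,\gamma)$ *spanning* if the vectors $v(u,\eta)$ with $\eta^t\gamma>0$ generate $\mathbb R^5$ as a convex cone. Finitely many of these vectors then suffice, so the property survives small perturbations. It also survives a common positive rescaling of the $u$'s, and positive rescalings of the $\gamma$'s.

**Lemma A.2** (a) *If simple zeros of $g$ with a common value of $T_1$ give a spanning family $(u,\gamma(s))$, then $g$ has an alternating cycle.*

(b) *Let $H,H'$ be linearly independent diagonal matrices, and let $u,u'$ have nonzero coordinates. The eight pairs obtained from $(u,Hu)$ and $(u',H'u')$ by changing the signs of the coordinates of $u$ and $u'$ are spanning.*

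**Proof.** Part (a) is a local controllability argument. Choose zeros $s_1,\dots,s_J$ from the family, with repetitions allowed, and vectors $\eta_i$ with $r_i=\eta_i^t\gamma(s_i)>0$. They can be chosen so that the $v_i=v(u_i,\eta_i)$ span $\mathbb R^5$ and $\sum c_iv_i=0$ with all $c_i>0$. Let $\xi_0$ be the common value of $\xi$.

By the implicit function theorem, for $(\xi,\epsilon)$ near $(\xi_0,0)$ there is a state near $s_i$ with coordinate $\xi$ and $g=-\epsilon r_i/2$, depending in a $C^1$ way on $(\xi,\epsilon)$. Apply $M_{\epsilon\eta_i}$ to it. The new state has $g=\epsilon\{r_i/2+o(1)\}$. Its coordinate $\Phi_i(\xi,\epsilon)$ satisfies

$$\Phi_i(\xi,0)=\xi,\qquad \partial_\epsilon\Phi_i(\xi_0,0)=v_i.$$

Starting from $\xi_0$, compose these maps with steps $\epsilon_1,\dots,\epsilon_J$. The endpoint is a $C^1$ function of the steps, with surjective derivative $(v_1,\dots,v_J)$ at zero. The steps which return to $\xi_0$ therefore form a manifold whose tangent space contains $(c_1,\dots,c_J)$. This manifold has arbitrarily small points with all coordinates positive, and any such point gives an alternating cycle.

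For (b), suppose that a nonzero linear functional is nonnegative on the cone. Its value at $v(u,\eta)$ has the form $\eta^t(\Lambda u+\zeta)$, with $\Lambda$ symmetric and $(\Lambda,\zeta)\ne0$. At each of the eight points, $\Lambda u+\zeta$ must be a nonnegative multiple of $\gamma$. Separating the equation $\det(\Lambda u+\zeta,Hu)=0$ by parity in the two coordinates gives

$$\Lambda_{11}H_{22}=\Lambda_{22}H_{11},\qquad \zeta_1H_{22}=\zeta_2H_{11}=0,$$

and the same holds for $H'$. Hence $\Lambda_{11}=\Lambda_{22}=0$ and $\zeta=0$. Then $\Lambda_{12}\ne0$, and the inner product $(\Lambda u)^tHu=\Lambda_{12}u_1u_2\operatorname{tr}H$ must be positive for all choices of signs. This is impossible. ∎

### A.3 Proofs of the propositions

**Proof of Proposition 3.1.** Let $\omega$ be the indicator of $g>0$.

*Step 1: a randomized rule with the same errors.* In cases (a) and (b), let $V_j$ be balls of a common small radius about the $X_j$. In all three cases $V_{j+1}=V_j\Gamma_j$. With normalized Haar measure on $G_0$, put

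$$D_0(X)=\frac1{2J}\sum_{j=0}^{2J-1}(-1)^j\int_{G_0}1_{V_j}(XO)\,dO.$$

Pairing $V_{2j}$ with $V_{2j+1}$ gives $E_1D_0=0$. Pairing $V_{2j+1}$ with $V_{2j+2}$ gives $E_2D_0=0$. Since $\omega$ is $G_0$-invariant, $D_0$ lies in $[0,\frac12]$ where $\omega=1$, and in $[-\frac12,0]$ where $\omega=0$. Thus $\omega-D_0$ is a rule with the same errors as $\omega$.

For $\varepsilon'>0$, let $U(\varepsilon')$ be the set of matrices $MO$ such that $O\in G_0$ and $V_0$ contains the ball of radius $\varepsilon'$ about $M$. Rotations within $\varepsilon'/(1+\|M\|)$ of the identity keep $M$ in $V_0$. Hence there are constants $c_0>0$ and $\nu$ such that

$$\tfrac12\le\omega-D_0\le1-c_0(1+\|X\|)^{-\nu}\quad\text{on }U(\varepsilon'). \tag{A.4}$$

*Step 2: reduction to a comparison of covariance matrices.* Let $\mathcal L_{ij}$ be the operator $\mathcal L$ for the $i$th column $y_i$ of $Y_1$ and the $j$th column $z_j$ of $Y_2$. Put $\Delta=\Sigma_1^{-1}-\Sigma_2^{-1}$. By (3.1),

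$$\mathcal L_{ij}f_k=-(y_i^t\Delta z_j)f_k. \tag{A.5}$$

We shall find Schwartz functions $F_{ij}$, supported in some $U(\varepsilon')$ and free of the parameters, such that $K=\sum\mathcal L_{ij}F_{ij}$ satisfies

$$E_1K>0\ \text{ and }\ E_2K>0\qquad\text{whenever }\Delta\ne0. \tag{A.6}$$

Both expectations vanish when $\Delta=0$, by (A.5).

To see that this suffices, write $y_i=Xe_i$, $z_j=Xe_j'$ and $w_k=Xa^{(k)}$. These coefficient vectors are orthonormal, except that $a^{(1)}$ and $a^{(2)}$ have inner product $\rho$. A skew matrix $\Omega$ defines the operator $F\mapsto\frac d{d\epsilon}F(Xe^{\epsilon\Omega})|_{\epsilon=0}$, and this correspondence preserves commutators. Write $a\wedge b=ab^t-ba^t$. Let $\mathcal U_i$ and $\mathcal V_j$ be the operators of $e_i\wedge a^{(1)}$ and $e_j'\wedge a^{(2)}$. The commutator of these two matrices is $\rho\,e_j'\wedge e_i$, so

$$\rho\mathcal L_{ij}=\mathcal U_i\mathcal V_j-\mathcal V_j\mathcal U_i.$$

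The operators $\mathcal U_i$ and $\mathcal V_j$ generate subgroups of $G_1$ and $G_2$, respectively. Hence $E_1\mathcal U_iF=E_2\mathcal V_jF=0$ for every Schwartz function $F$. It follows that

$$D_1=-\rho^{-1}\sum_{i,j}(\mathcal U_i\mathcal V_j+\mathcal V_j\mathcal U_i)F_{ij}$$

has $E_1D_1=E_1K$ and $E_2D_1=-E_2K$. It is a Schwartz function supported in $U(\varepsilon')$. By (A.4),

$$\omega^*=\omega-D_0+\epsilon D_1$$

takes values in $[0,1]$ for small $\epsilon>0$. Its errors are smaller than those of $\omega$ by $\epsilon E_1K$ and $\epsilon E_2K$.

Averaging $\omega^*$ over $G_0$ makes it a function of $(W_1,W_2,w_1,w_2)$ with the same errors. The direction of the first row of $Y_1$ is uniform on a sphere and independent of these statistics. As $n_1\ge2$, it can replace the randomization.

*Step 3: case (a).* Let $h\ge0$ be a nonzero smooth function with small support about $X_0$. On this support, $Y_kY_k^+=I_p$. The vector fields

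$$\mathcal Z_{ab}=\sum_{i,j}(Y_1^+)_{ia}(Y_2^+)_{jb}\mathcal L_{ij}$$

satisfy $\mathcal Z_{ab}f_k=-\Delta_{ab}f_k$ by (A.5). Take $K=\sum_{a,b}(\mathcal Z_{ab}^*)^2h$, where the star denotes the formal adjoint. This has the required form because $\mathcal L_{ij}^*=-\mathcal L_{ij}$. Moreover $E_kK=\|\Delta\|^2E_kh$, which gives (A.6).

*Step 4: case (b).* Let $y,y'$ and $z,z'$ be the columns of $Y_1$ and $Y_2$ specified in (b). Take a smooth $\chi\ge0$ with small support and $\chi(0)>0$, and put

$$\Xi(y,z)=\mathcal L\{yz^t\chi(|y|^2+|z|^2)\},\qquad K=h\operatorname{tr}\{\Xi(y,z)\,\Xi(y',z')^t\}.$$

Here $h\ge0$ is a nonzero smooth function of the remaining columns, with small support about their values in $X_0$. Then $K$ has the required form, and independence gives $E_kK=\|E\Xi\|^2E_kh$. By (A.5),

$$\operatorname{tr}(\Delta\,E\Xi)=E[(y^t\Delta z)^2\chi(|y|^2+|z|^2)],$$

which is positive when $\Delta\ne0$. This gives (A.6).

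*Step 5: case (c).* We apply Lemma A.1 in subspaces near $F_0$, and average to obtain a smooth function of $X$.

Let $\mathcal M$ be the manifold of triples $(P,O,M)$ of the following kind. The matrix $P$ is the orthogonal projection onto a subspace $F$ with $\dim F=\dim F_0$, the matrix $O$ is in $G_0$, and $M$ is a data matrix whose columns $y,z$ lie in $F$. Write $M'$ for the other columns. Give $\mathcal M$ the measure $dP\,dO\,dM'\,dy\,dz$, with invariant measures for $P$ and $O$, and Lebesgue measure on $F$ for $y$ and $z$. Let $\mu$ be the signed measure with density

$$h(P,M')\,e^{-(|y|^2+|z|^2)/2}\,\mathcal L\varrho(Q).$$

Here $h\ge0$ is smooth and nonzero, with small support about the values given by $F_0$ and $X_0$. For large $R$, (A.1) shows that the map $\Pi(P,O,M)=MO$ sends the support of $\mu$ into some $U(\varepsilon')$.

Let $\Omega$ and $\Omega_{ij}$ be the skew matrices of $\mathcal L$ and $\mathcal L_{ij}$. For $O\in G_0$ we have $O^t\Omega O=\sum c_{ij}(O)\Omega_{ij}$ with polynomial coefficients. Define $F_{ij}$ as the image under $\Pi$ of the measure $c_{ij}(O)\mu$.

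We check that $F_{ij}$ is a Schwartz function. The following flows preserve the measure on $\mathcal M$, and their generators are spanned by finitely many polynomial vector fields:

- translations of $M'$;
- translations of $y$ or $z$ by $Pa$, for fixed $a\in\mathbb R^p$;
- left translations of $O$;
- simultaneous rotations of $(F,y,z)$ in $\mathbb R^p$.

Their images under $d\Pi$ span the sample space whenever $(P,M')$ is in a small closed ball containing the support of $h$ and $|y|,|z|\ge1$. It is enough to verify this at $O=I$. After the first two kinds of flow are used, it remains to move $(y,z)$ modulo $F\times F$. If $y$ and $z$ are linearly independent, the last kind gives every such motion. If $z=\theta y$, where $\theta\ne0$, it gives all motions $(a,\theta a)$, so it remains to vary $z-\theta y$ modulo $F$. The third kind moves $y$ along the other columns of $Y_1$, and $z$ along the other columns of $Y_2$. These columns span $\mathbb R^p$ modulo $F$, as required.

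Thus, if $Z$ is the matrix whose columns are the image vectors, the polynomial $|ZZ^t|$ is positive on a closed semialgebraic set containing the support of $\mu$. A continuous semialgebraic function on such a set has polynomial growth (Bochnak, Coste and Roy, 1998, Section 2.6). Apply this to $1/|ZZ^t|$. Using $Z^t(ZZ^t)^{-1}$, we can then lift each constant vector field on the sample space to a combination of the above fields whose coefficients, and all their derivatives, have polynomial growth on the support. The density of $\mu$ and all its derivatives decrease rapidly. Repeated integration by parts shows that every distributional derivative of $F_{ij}$ is a measure with finite absolute moments of all orders. Hence $F_{ij}$ is a Schwartz function.

Finally, the $G_0$-invariance of $f_k$ gives

$$E_kK=-\sum_{i,j}\int F_{ij}\,\mathcal L_{ij}f_k\,dX=-\int(\mathcal Lf_k)(M)\,d\mu.$$

The rotations generated by $\mathcal L$ preserve $F\times F$, its Lebesgue measure and $|y|^2+|z|^2$. Therefore

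$$E_kK=\int h(P,M')\left[\int_{F\times F}\mathcal L^2\varrho(Q)\,e^{-(|y|^2+|z|^2)/2}f_k(M)\,dy\,dz\right]dP\,dM'.$$

By (3.1), the inner integral is a positive multiple of the expectation in Lemma A.1 on the space $F$. The two precision matrices are the compressions of $I_p+\Sigma_1^{-1}$ and $I_p+\Sigma_2^{-1}$ to $F$. The integral is thus nonnegative, and positive when $P\Delta P\ne0$. If $\Delta\ne0$, this holds for almost every $P$, which proves (A.6). ∎

**Proof of Proposition 3.2.** (a) Put $R_k=1+w_k^tB_k^{-1}w_k$ and $c'=c-\alpha_1+\alpha_2$. For $d>1$, let $D=\operatorname{diag}(d,1/d)$. The states

$$w_2=u,\qquad w_1=u/\rho,\qquad B_1=I_2-w_1w_1^t,\qquad B_2=D^{-1},\qquad |u|<\rho,$$

have a common value of $T_1$. On them, $R_1=(1-|u|^2/\rho^2)^{-1}$, $R_2=1+u^tDu$ and

$$g=\alpha_2R_2-\alpha_1R_1+\beta\log R_1-c'.$$

Where $u_1u_2\ne0$, the pair $(R_1,R_2)$ is a local coordinate system for $u$, so the zeros there are simple.

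Under $M_\eta$, the first order changes of $\log|B_2|$, $R_2$ and $R_1$ are $-2\eta^tDu$, $2R_2\eta^tDu$ and $2R_1\eta^tu$. Hence

$$\gamma=Hu,\qquad H=2\{(\alpha_2R_2-\beta)D-\alpha_1R_1I_2\}.$$

On $g=0$,

$$\frac{\alpha_2R_2-\beta}{\alpha_1R_1}=1+\frac{c'-\beta-\beta\log R_1}{\alpha_1R_1}.$$

By assumption, this ratio is not constant on any half-line. Choose two large values of $R_1$ at which it differs and the corresponding $R_2$ exceeds one. For large $d$, both pairs $(R_1,R_2)$ are attained with $u_1u_2\ne0$. The two matrices $H$ are linearly independent, so Lemma A.2 applies.

(b) Write $e(B)=(\operatorname{tr}B,|B|)^t$ and $\theta=(A_2,C_2)^t$. Fix $B=\operatorname{diag}(\ell_1,\ell_2)$ at which the Jacobian matrix $\dot\theta$ with respect to $e$ is nonsingular. We have

$$\psi_2(u,B)=\theta^t\{e(B+uu^t)-e(B)\}+b_2.$$

Let $G$ be the nonsingular matrix with rows $(1,1)$ and $(\ell_2,\ell_1)$, and put $r=(u_1^2,u_2^2)^t$. Then $e(B+uu^t)-e(B)=Gr$. The move $M_\eta$ fixes $B+uu^t$, and changes $e(B)$ to first order by $-2G(u_1\eta_1,u_2\eta_2)^t$. The gradient of $\psi_2$ under this move is therefore $2\operatorname{diag}(h(r))u$, where

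$$h(r)=G^t(\theta-\nabla b_2)-Sr,\qquad S=G^t\dot\theta^{\,t}G.$$

The matrix $S$ is nonsingular. The quadratic part of $\psi_2$ is $\phi^tr$ for a vector $\phi$ with positive entries. The image under $h$ of the line $\phi^tr=\kappa$ contains the origin for only one value of $\kappa$.

Fix $B^\circ$ in the domain of $\psi_1$. Choose $w^\circ$ so that $\kappa_0=\psi_1(w^\circ,B^\circ)+c-b_2(B)$ is positive and differs from that exceptional value. Put $\kappa=\kappa_0+\beta'\log\sigma$. The states

$$w_2=u,\quad B_2=B,\quad w_1=\sigma w^\circ+u/\rho,\quad B_1=\sigma^2(B^\circ+w^\circ w^{\circ t})-w_1w_1^t$$

have a common value of $T_1$. Uniformly for $|u|=O(\sqrt\kappa)$, as $\sigma\to\infty$,

$$g=\phi^tr-\kappa+O(\sqrt\kappa/\sigma),\qquad \gamma=2\operatorname{diag}(h(r))u+O(1/\sigma).$$

The remainder in $g$ has $u$-gradient $O(1/\sigma)$.

Choose distinct positive vectors $r',r''$ on the line $\phi^tr=1$. For large $\sigma$ there are eight simple zeros at which $u/\sqrt\kappa$ tends to $(\pm\sqrt{r_1'},\pm\sqrt{r_2'})$ and $(\pm\sqrt{r_1''},\pm\sqrt{r_2''})$. If $\beta'=0$, the vectors $h(\kappa_0r')$ and $h(\kappa_0r'')$ are linearly independent. If $\beta'>0$, then $h/\kappa$ tends at these zeros to the independent vectors $-Sr'$ and $-Sr''$. In both cases the rescaled pairs $(u,\gamma)$ converge to a family as in Lemma A.2(b). They are therefore spanning for large $\sigma$, and Lemma A.2(a) applies.

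(c) Put $N=\rho/(1-\rho)\ge3$, which need not be an integer. For nonzero $a,b,d\in\mathbb R^2$, let $s(a,b,d)$ be the state

$$B_1=\tfrac{N-1}{N}aa^t,\quad B_2=\tfrac{N-1}{N}dd^t,\quad w_1=\sqrt\rho\,(b-a/N),\quad w_2=\sqrt\rho\,(b-d/N).$$

Substitution shows that $T_1$ is symmetric in $(a,b)$ and that $T_2$ is symmetric in $(b,d)$. The sign of $g$ is that of $m(d,b)-m(a,b)$, where $m(a,b)=\bigl|a^tb/|a|^2-1/N\bigr|$.

Take $a=(1,1)^t$, $b=(1/N,0)^t$ and $d=(0,-1)^t$. Then

$$m(a,b)=\tfrac1{2N}<\tfrac1N=m(d,b),$$

$$m(b,d)=\tfrac1N<\tfrac12+\tfrac1N=m(a,d),$$

$$m(d,a)=1+\tfrac1N<N-\tfrac1N=m(b,a).$$

Thus $g>0$ at the three even permutations of $(a,b,d)$. Interchanging the first and last arguments reverses the sign, so $g<0$ at the odd permutations. Alternately interchanging the first two and the last two arguments gives an alternating cycle of length six. In its initial state, the ranges of $B_1$ and $B_2$ together span the plane. ∎

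**Proof of Proposition 2.1.** (a) If $N_1,N_2>p$, choose the passive columns of each sample to span the orthogonal complement of the plane. Otherwise set them all to zero, in which case each sample has at least two of them.

The restriction of (1.1) to states is the function in Proposition 3.2(a), with $B_k+\lambda_kI_2$ in place of $B_k$. The constant $c$ is altered only when $\beta>0$. That function and the equations defining a cycle are unchanged under $(B_k,w_k)\mapsto(\sigma^2B_k,\sigma w_k)$. We may therefore take a cycle with $B_k>\lambda_kI_2$ throughout, and then subtract $\lambda_kI_2$. The statistic $g$ is continuous at the embedded cycle, so Proposition 3.1(a) or (b) applies.

(b) We use the device of Kiefer and Schwartz (1965). For a group of $\nu+1$ observations, put $\Sigma^{-1}=I_p+\eta\eta^t$, and give $\eta\in\mathbb R^p$ a density proportional to

$$(1+|\eta|^2)^{-\nu/2}e^{-\lambda|\eta|^2/2}.$$

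This is integrable if $\lambda>0$ or $\nu>p$. Given $\eta$, let the mean be $\mathcal N_p(0,(I_p-\Sigma)/(\nu+1))$. The normalized group mean is then standard normal and independent of the residuals. Integration over $\eta$ shows that the marginal density of the group is proportional to

$$|W+\lambda I_p|^{-1/2}\exp\Bigl(-\tfrac12\sum_i|x_i|^2\Bigr),$$

where $W$ is its matrix of sums of squares.

Under each hypothesis, use independent priors of this form for the two groups, with $x$ included in its own group. The marginal densities $m_1,m_2$ of the data satisfy

$$m_1/m_2\propto(R_2/R_1)^{1/2},\qquad R_k=1+w_k^t(W_k+\lambda_kI_p)^{-1}w_k.$$

Our rule $\omega$ is the indicator of $\alpha_2R_2>\alpha_1R_1$, that is, of $m_1>\kappa m_2$ for a constant $\kappa>0$. Ties have Lebesgue measure zero. If $\omega'$ has both errors no larger, then $\int(\omega'-\omega)(m_1-\kappa m_2)\ge0$. The integrand is nonpositive, so $\omega'=\omega$ almost everywhere. ∎

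**Proof of Proposition 2.2.** The existence of an alternating cycle is unaffected by interchanging the populations, so let $\delta_2$ satisfy (2.1). Let the plane carry the eigenvalues $\ell_i,\ell_j$ of $W_2$. Let $m-2$ passive columns carry its other positive eigenvalues, and set the rest to zero. On the plane, $\delta_2$ equals $A_{ij}I_2+C_{ij}\operatorname{adj}B_2$.

Make any choice of the same kind for $W_1$, and multiply its passive columns by $\sigma$. By equivariance, the restriction of $g$ has the form in Proposition 3.2(b), with $\beta'=2\beta p$. For large $\sigma$ we obtain an embedded cycle at which $g$ is continuous. Proposition 3.1(a) applies if $m=p\le\min(n_1,n_2)$, and Proposition 3.1(b) applies if $m\le\min(n_1,n_2)-2$. ∎

**Proof of Proposition 2.3.** To each estimator we associate a $2\times2$ estimator, homogeneous of degree $-1$ and carrying the same constant factor. Let $B$ have eigenvalues $\ell_1>\ell_2$.

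- For (S), take the eigenvalues $d_{n-1}/\ell_1$ and $d_n/\ell_2$.
- For (H), take $(B+\lambda I_2)^{-1}$ with $\lambda=b/\operatorname{tr}B^{-1}$.
- For (M), choose an integer $j$ with $0\le j\le n-3$ and $0<b-j<2$. Take $(B+\lambda I_2)^{-1}$, where $\lambda$ is defined by $r_1+r_2=b-j$ and $r_i=\lambda/(\lambda+\ell_i)$.

By (2.2), the ratio $C/A^2$ is proportional to $1+(b^{-1}+b^{-2})(\operatorname{tr}B)^2/|B|$ for (H), and to $1/(r_1r_2)$ for (M). For (S) with $d_{n-1}\ne d_n$, it is proportional to $(d_n/\ell_2-d_{n-1}/\ell_1)(\ell_1-\ell_2)$. In each case $A$ does not vanish and the ratio is not constant. If either estimator is of one of these kinds, Proposition 3.2(b) with $\beta'=0$ gives a cycle for the associated planar rule. By homogeneity, $\sigma$ has no effect on that rule.

Otherwise both estimators are of type (S) with $d_{n-1}=d_n$. The planar statistic is then $\alpha_2w_2^tB_2^+w_2-\alpha_1w_1^tB_1^+w_1$ with positive constants $\alpha_k$. Use Proposition 3.2(a) if $\alpha_1\ne\alpha_2$. If $\alpha_1=\alpha_2$, use Proposition 3.2(c), which is available because $\rho\ge4/5$.

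Embed the cycle, reserving one passive column $y$ of $Y_1$ and one passive column $z$ of $Y_2$. In both samples, take the other passive columns along the first members of one fixed orthonormal sequence orthogonal to the plane. Give them distinct lengths. Make them all very long, except that $j$ of them are very short in case (M). The columns of $Y_1,Y_2$ in $X_0$ other than $y,z$ then span a subspace which contains the plane and has dimension at most $\max(n_1,n_2)<p$. Thus $F_0\ne\{0\}$.

It remains to check the signs required in Proposition 3.1(c). Let the columns other than $y,z$ tend to their values at a point of the cycle, while $|y|\to\infty$ and $y/|y|\to e\in F_0$. Write $W_1=yy^t+YY^t$, and let $Y^\circ$ be the limit of $Y$. The largest eigenvalue $\ell_1$ of $W_1$ tends to infinity, and its eigenvector $h_1$ tends to $\pm e$. The equation $W_1h_1=\ell_1h_1$ gives $(I_p-h_1h_1^t)y\to0$. Therefore

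$$W_1-\ell_1h_1h_1^t\longrightarrow Y^\circ Y^{\circ t},$$

and the limit has rank $n_1-1$. The same reasoning applies to $z$ and $W_2$.

For type (S), the term $b/\operatorname{tr}W_k$ tends to zero and the active eigenvalues are the smallest positive ones. Hence $\psi_k$ converges to its planar value.

For types (H) and (M), $\hat\lambda$ converges to the positive value determined by the $n_k-1$ finite eigenvalues. For (M), this uses $b<n_k-1$. The passive lengths can be fixed so that, at every point of the cycle, this value is as close as we wish to the planar value of $\lambda$. The limit of $\psi_k$ is then as close as we wish to its planar value.

The cycle has finitely many points and its inequalities are strict. Since the unit sphere of $F_0$ is compact, the sign condition of Proposition 3.1(c) holds for some $\varepsilon>0$, and the rule is strictly improvable. ∎
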